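# The Price of Prediction Error in Frugal Facility Location Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer must acquire facilities in a metric space from owners with private costs, and she has a prediction of each cost. We ask how the best achievable frugality ratio depends on the prediction error, and we determine it to first order for small errors. Suppose the costs lie within a factor $\lambda$ of their predictions, apart from deviations that sum to at most $\delta$ times the frugality benchmark. As $(\lambda,\delta)\to(1,0)$, the optimal ratio is $1+\Phi\pm O(\Phi^{4/3})$, where $\Phi$ is the infimum of $\epsilon+\delta/(2\epsilon)$ over positive $\epsilon\ge\lambda^2-1$. In particular, a total error $\delta$ raises the ratio by about $\sqrt{2\delta}$.

The lower bound holds for every individually rational auction that is truthful in expectation. The matching auction is randomized, and its ratio never exceeds $5$, whatever the predictions. We also give a deterministic auction with ratio at most $\min\{15,1+72\Phi\}$ that is told neither $\lambda$ nor $\delta$. Our auctions are not claimed to run in polynomial time.

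## 1 Introduction

A health authority that leases sites for clinics can usually estimate what each site costs its owner. If the estimates were exact, it could choose the best sites and offer each owner that amount. In practice they are slightly off. An offer just below an owner's cost loses the site and forces patients to travel further, while a safety margin must be paid to every owner, including those whose estimates were right.

Balkanski, DeFilippis, Gkatzelis, and Tan [3] introduced cost predictions into this *strategic uncapacitated facility location* (UFL) problem. They evaluate an auction by its *frugality ratio*, which compares payments plus connection costs with the cost of the best solution disjoint from the optimum. They prove that VCG has ratio exactly $3$. They also propose an auction for predictions whose multiplicative error $\eta$ is at most a tolerance $\lambda$, with a stated ratio of $\eta(1+\lambda)+2\epsilon$ for a parameter $\epsilon>0$.

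That bound exceeds $2$ however small the error is, and their only lower bound concerns VCG. They close by asking about finer error measures, under which predictions are only mostly and approximately correct. We study how much of the loss from imperfect predictions is unavoidable.

### 1.1 Our Results

Call a prediction *$(\lambda,\delta)$-accurate* if the true costs leave the bands $[\hat o_\ell/\lambda,\lambda\hat o_\ell]$ around the predicted costs by a total of at most $\delta$ times the benchmark. The case $\delta=0$ is the error model of [3], and the case $\lambda=1$ is the $\ell_1$ error. Let $\rho^*(\lambda,\delta)$ be the best frugality ratio that a truthful auction, possibly randomized, can guarantee on such inputs. Put $\gamma=\lambda^2-1$ and

$$
\Phi=\begin{cases}\sqrt{2\delta}&\text{if }\delta\ge2\gamma^2,\\[2pt] \gamma+\dfrac{\delta}{2\gamma}&\text{if }\delta<2\gamma^2.\end{cases}
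$$

**Theorem 1.1.** *If $0<\Phi\le1/8$, then*
$$1+\Phi-3\Phi^{4/3}\;\le\;\rho^*(\lambda,\delta)\;\le\;1+\Phi+2\Phi^2 .$$

To first order, multiplicative error alone therefore costs $\lambda^2-1$, and total error alone costs $\sqrt{2\delta}$. The two losses do not add: multiplicative error has no first-order effect until $\gamma$ reaches $\sqrt{\delta/2}$.

Our first result is the lower bound (Section 3). It implies that a $(1+\epsilon)$-consistent auction must, in the worst case, lose $1/(2\epsilon)-O(1)$ per unit of $\ell_1$ error.

Our second result is the matching randomized auction (Section 4). It is $5$-robust for every setting of its parameters. When $\eta\le\lambda$, its ratio is at most $(1+2\epsilon)\lambda\eta$ for any chosen $\epsilon\in(0,1]$. The robustness bound stated in [3] for the error-tolerant auction is $\max\{2\lambda^4+3\lambda^2,\,3+2/\epsilon\}$. Thus a factor of order $1/\epsilon$ can be removed from the robustness, but it cannot be removed from the sensitivity to small errors.

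Our third result is a deterministic auction without parameters, whose ratio is at most $\min\{15,1+72\Phi\}$ for all $\lambda$ and $\delta$ at once (Section 5).

We use none of the learning-augmented guarantees of [3]. Appendix A gives an example on which both auctions of that paper, as defined in its December 2025 version, have ratio tending to $3$ under exact predictions.

### 1.2 Related Work

Strategic UFL goes back to Archer and Tardos [1], and its frugality to Talwar [18]. Apart from [3], the closest work is that of Xu and Lu [19] on path auctions with predictions. They show that deterministic auctions with $n$ agents have ratio $\Omega(\eta^2)$ when $\eta=O(\sqrt n)$. That bound concerns large errors and has no analogue here, since VCG has constant ratio. Lu, Wan, and Zhang [15] obtain perfect consistency with constant robustness, along with error-tolerant variants, for digital goods. Our error measure is in the spirit of the MAC model of Barak, Gupta, and Talgam-Cohen [4], but it charges outliers by size rather than by number.

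Several of our tools are known:

- Restricting an auction to the cheapest pair of disjoint solutions is due to Karlin, Kempe, and Tamir [12]. Such pruning was developed further in [7, 13].
- Rerouting users through a nearest-facility map comes from the analysis of local search [2, 11], and a related rerouting is central to [3].
- Elkind, Sahai, and Steiglitz [8] used virtual costs to prove frugality lower bounds.
- Random prices and equal-revenue distributions form the usual saddle point in robust pricing [5, 6, 14]. Square-root losses also arise in screening with a misspecified model [16].
- Setting one group's prices from another group's bids is familiar from competitive auctions [9, 10].

The new ingredients are the hard metric instances and a way to replace an owner who declines an offer without handing a monopoly to the substitutes.

## 2 Preliminaries

An instance has users $U$, facilities $L$, a metric $d$, and opening costs $o_\ell\ge0$. Several users may share a location. For a nonempty $S\subseteq L$, let $d(S)=\sum_{u\in U}d(u,S)$ and $c(S)=o(S)+d(S)$. For any vector $z$ indexed by facilities, $z(S)$ means $\sum_{\ell\in S}z_\ell$. We write $x^+=\max\{x,0\}$.

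**Strategic UFL.** The metric is public and the opening costs are private. An auction receives bids $b_\ell\ge 0$, opens a nonempty set $S$, and makes payments $p_\ell$. Its *cost* is $\sum_\ell p_\ell+d(S)$, in expectation if it is randomized.

An auction is *truthful* if, for all bids of the others, bidding $o_\ell$ maximizes the expected utility of $\ell$ and makes it nonnegative. We assume that the outcome distribution is measurable in the bids. An auction is *universally truthful* if it is truthful for each outcome of its coins. A deterministic rule is *monotone* if a winner who lowers her bid still wins.

**Lemma 2.1** (Myerson [17]; see also [1]).

*(a) A monotone rule is truthful when each winner is paid the supremum of her winning bids, provided these thresholds are finite.*

*(b) In a truthful auction, fix the other bids and let $\chi(z)$ be the probability that $\ell$ is opened when it bids $z$. For all $b\le b'$, its expected payment at bid $b$ is at least $b\chi(b)+\int_b^{b'}\chi(z)\,dz$.*

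**Frugality.** Let $\mathrm{OPT}$ minimize $c$, and let $F$ minimize $c$ among the sets disjoint from $\mathrm{OPT}$. We consider instances where $F$ exists and write $C=c(F)$. The frugality ratio is the worst-case ratio of the auction's cost to $C$. Our results hold however ties in $\mathrm{OPT}$ are broken.

**Learning-Augmented Framework.** The auction also receives predictions $\hat o_\ell\ge0$. Its *consistency* is its ratio when $\hat o=o$, and its *robustness* is its ratio over all $\hat o$. For $\lambda\ge1$, define
$$D_\lambda=\sum_{\ell\in L}\Big[(o_\ell-\lambda\hat o_\ell)^++(\hat o_\ell/\lambda-o_\ell)^+\Big].$$
The prediction is $(\lambda,\delta)$-accurate if $D_\lambda\le\delta C$. The multiplicative error $\eta$ is the least $\lambda$ with $D_\lambda=0$. In the definition of $\rho^*(\lambda,\delta)$, the auction may depend on $\lambda$ and $\delta$.

## 3 Lower Bounds for All Truthful Auctions

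**Theorem 3.1.** *Let $t=\max\{\gamma,\sqrt{\delta/2}\}$, suppose $0<t\le1/8$, and put $\omega=\delta/(2t^2)\in[0,1]$. Then*
$$\rho^*(\lambda,\delta)\ \ge\ 1+\omega\,(2t-7t^2)+(1-\omega)(\gamma-3\gamma^{4/3}).$$

We build one random instance for each kind of error and then place the two side by side. In both, the costs are distributed so that raising an offer costs the buyer as much in extra payments as it saves in lost facilities.

### 3.1 The cost distribution

For $s\in(0,1)$, let $G_s$ be the distribution on $[0,s]$ with $\Pr[X\le x]=(1-s)/(1-x)$. It has $\Pr[X>0]=s$ and mean
$$\mu(s)=s+(1-s)\ln(1-s)=\sum_{j\ge2}\frac{s^j}{j(j-1)}\le\frac{s^2}{2(1-s)}.$$
We use costs $o_\ell=\underline o_\ell+v_\ell X_\ell$, with independent $X_\ell\sim G_{s_\ell}$. The *virtual cost* of $\ell$ is $\phi_\ell=\underline o_\ell+v_\ell\mathbf 1[X_\ell>0]$.

**Lemma 3.2.** *For every truthful auction there are functions $\tilde p_\ell(o)\in[0,\underline o_\ell+v_\ell]$ such that the expected payment to $\ell$ at each profile $o$ is at least $\tilde p_\ell(o)$, and $\mathbb E[\tilde p_\ell]=\mathbb E[\phi_\ell\mathbf 1[\ell\in S]]$.*

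*Proof.* Fix the other costs and drop the index $\ell$. Let $\chi(x)$ be the probability of being opened when $X=x$. By Lemma 2.1(b), we may take
$$\tilde p=(\underline o+vx)\chi(x)+v\int_x^s\chi(z)\,dz,$$
which lies in $[0,\underline o+vs]$. On $(0,s)$ the distribution function satisfies $G(z)=(1-z)G'(z)$. Hence
$$\mathbb E\int_X^s\chi(z)\,dz=\int_0^sG(z)\chi(z)\,dz=\mathbb E\big[(1-X)\chi(X)\mathbf 1[X>0]\big].$$
Substituting gives $\mathbb E[\tilde p]=\mathbb E[\phi\,\chi(X)]$. ∎

Both instances have two *teams* of facilities, $\{a_1,\dots,a_n\}$ and $\{f_1,\dots,f_n\}$. For a set $S$, let $\alpha$ and $\beta$ be the fractions of the two teams that it contains.

A realization is *typical* if, in each team, the averages of $X_\ell$ and of $\mathbf 1[X_\ell>0]$ are within $n^{-1/3}$ of their means. By Chebyshev's inequality, this has probability tending to $1$. All other parameters stay fixed as $n$ grows, and the symbols $\approx$ and $\gtrsim$ hide additive terms $O(n^{5/3})$.

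### 3.2 An instance for total error

The *grid* has a user $u_{ij}$ for each $i,j\in[n]$, joined to $a_i$ and $f_j$ by edges of length $1$. Distances are shortest-path lengths. Set $\underline o_\ell=2tn$, $v_\ell=2(1-t)n$, and $X_\ell\sim G_t$. Let
$$\nu=2(1-t)\mu(t)\le t^2,\qquad \kappa_1=1+2t+\nu,\qquad V_1=1+4t-2t^2.$$

**Lemma 3.3.** *In a typical realization of the grid with $n$ large, each team costs $\approx\kappa_1n^2$, every optimal set is a team, and every nonempty $S$ has $d(S)+\phi(S)\gtrsim V_1n^2$. Moreover, $\|o-\underline o\|_1\approx2\nu n^2$.*

*Proof.* The estimates of the team costs and of $\|o-\underline o\|_1$ follow from typicality. User $u_{ij}$ is at distance $3$ from every facility other than $a_i$ and $f_j$, so
$$d(S)=\big(1+2(1-\alpha)(1-\beta)\big)n^2.\tag{1}$$

An optimal set that contains a team equals that team, because costs are positive. Suppose an optimal $S$ contains neither team. Adding a missing $a_i$ saves $2(1-\beta)n$ and costs at most $4tn$, so $\beta\ge1-2t$. Likewise $\alpha\ge1-2t$. Then
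$$c(S)/n^2\ge1+4t(1-2t)>(1+t)^2\ge\kappa_1,$$
since $t<2/9$. For large $n$, this contradicts optimality.

A facility with $X_\ell>0$ has virtual cost $2n$, and removing it increases the right side of (1) by at most $2n$. Up to the hidden error, it therefore suffices to minimize
$$1+2(1-\alpha)(1-\beta)+2t(\alpha+\beta)$$
over $[0,1-t]^2$. This function is affine in each variable. It equals $3$ at the origin and $V_1<3$ at the other three corners. ∎

We record that
$$\frac{V_1}{\kappa_1}\ge1+\frac{2t-3t^2}{(1+t)^2}\ge1+2t-7t^2,\qquad \frac{2\nu}{\kappa_1}<2t^2.\tag{2}$$

### 3.3 An instance for multiplicative error

To lose the full factor $\lambda^2$, nearly all of the benchmark must consist of opening costs. We obtain this by arranging the facilities in close pairs, each of which must keep one member open. A sparse population of distant users then discourages the buyer from running a separate auction in each pair.

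Assume $0<\gamma\le1/8$. Let $k=\lfloor\gamma^{-1/3}\rfloor$ and $s=k^2\gamma\le\gamma^{1/3}\le1/2$. The *paired grid* starts from the grid graph, with all edges of length $k$. For each $i$, add a point that hosts $kn$ users and is joined to $a_i$ and $f_i$ by edges of length $1$. Set $\underline o_\ell=k^2n$, $v_\ell=n$, and $X_\ell\sim G_s$. Every cost then lies in $[\underline o_\ell,\lambda^2\underline o_\ell]$. Let
$$\kappa_2=k^2+2k+\mu(s),\qquad V_2=k^2+2k+s.$$

**Lemma 3.4.** *In a typical realization of the paired grid, each team costs $\approx\kappa_2n^2$, every optimal set is a team, and every nonempty $S$ has $d(S)+\phi(S)\gtrsim V_2n^2$.*

*Proof.* A team has connection cost $2kn^2$, which is the least possible. This gives the estimate of its cost.

If $a_i,f_j\notin S$, then $u_{ij}$ travels at least $k+2$. If $a_i,f_i\notin S$, the $kn$ users between them travel at least $2k+1$, and this happens for at least $(1-\alpha-\beta)^+n$ indices $i$. Adding the base costs $k^2(\alpha+\beta)n^2$, we get
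$$\frac{d(S)+\underline o(S)}{n^2}\ge k^2+2k+k^2|1-\alpha-\beta|+2(1-\alpha)(1-\beta).$$

By symmetry, assume $\alpha\ge\beta$. We claim that the last two terms sum to at least $1-\alpha$. If $\beta\le1/2$, the last term suffices. Otherwise, the claim follows from $\alpha+\beta-1\ge(1-\alpha)(2\beta-1)$. Writing $T=\{a_1,\dots,a_n\}$, we have shown that
$$d(S)+\underline o(S)\ge(k^2+2k)n^2+n|T\setminus S|.$$

Since each $X_\ell<1$, this gives $c(S)>c(T)$ whenever $T\not\subseteq S$. Proper supersets of $T$ also cost more than $T$. Finally, the same inequality gives
$$d(S)+\phi(S)\ge(k^2+2k)n^2+n\,|\{\ell\in T:X_\ell>0\}|\approx V_2n^2.\qquad∎$$

Using $\mu(s)\le s^2$ and $1/(k+1)\le\gamma^{1/3}$, we obtain
$$\frac{V_2}{\kappa_2}\ge1+\frac{s(1-s)}{(k+1)^2}\ge1+\gamma(1-\gamma^{1/3})^3\ge1+\gamma-3\gamma^{4/3}.\tag{3}$$

### 3.4 Combining the instances

*Proof of Theorem 3.1.* Multiply all distances and costs of the grid by $\omega/\kappa_1$, and those of the paired grid by $(1-\omega)/\kappa_2$. Omit a part whose factor is zero. Predict $\underline o_\ell$ in the grid and $\lambda\underline o_\ell$ in the paired grid.

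Let all distances between the parts equal a large constant $M$, independent of $n$, that exceeds both diameters. A set with no facility in one part has connection cost at least $Mn^2$. For all other sets, the costs of the two parts add.

Consider a typical realization with $n$ large. By Lemmas 3.3 and 3.4, $\mathrm{OPT}$ consists of one team from each part. The remaining teams are a candidate for $F$, so $C\approx n^2$. The paired grid contributes nothing to $D_\lambda$. The grid, if present, contributes less than $2t^2\omega C=\delta C$, by the strict inequality in (2). So the prediction is $(\lambda,\delta)$-accurate.

Let a truthful auction have ratio at most $\rho$ on such inputs. Put $Q(o)=\sum_\ell\tilde p_\ell(o)+\mathbb E[d(S)\mid o]$. Then $Q\le\rho C$ on typical realizations, and $Q=O(n^2)$ on all realizations. Hence $\limsup_n\mathbb E[Q]/n^2\le\rho$.

On the other hand, Lemma 3.2 gives $\mathbb E[Q]=\mathbb E[d(S)+\phi(S)]$. By Lemmas 3.3 and 3.4,
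$$\liminf_n\frac{\mathbb E[Q]}{n^2}\ge\omega\frac{V_1}{\kappa_1}+(1-\omega)\frac{V_2}{\kappa_2},$$
where the term of an omitted part is zero. Now apply (2) and (3). ∎

## 4 An Error-Tolerant Auction That Matches the Lower Bound

Both of our auctions begin by computing a *shortlist*: a pair $(A,B)$ of disjoint nonempty sets, again called teams, that minimizes $b(A)+d(A)+b(B)+d(B)$. All ties are broken by fixed orders.

Let $K=A\cup B$. For $\ell\in K$, we use the following notation:

- $U_\ell$ is the set of users whose nearest facility in the team of $\ell$ is $\ell$.
- $\pi(\ell)$ is the facility of the other team nearest to $\ell$, and $N(\ell)=\pi^{-1}(\ell)$.
- $y_\ell=|U_\ell|\,d(\ell,\pi(\ell))$, which bounds the extra cost of sending $U_\ell$ to $\pi(\ell)$.
- $\sigma_\ell=(o_\ell-y_\ell-o_{\pi(\ell)})^+$, which is used only in the analysis.

**Lemma 4.1.** *The shortlist has the following properties. Parts (b)–(d) assume truthful bids, and they also hold with the teams exchanged.*

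*(a) If a member of $K$ lowers its bid, the shortlist does not change.*

*(b) $c(A)+c(B)-c(\mathrm{OPT})\le C$. In particular, $c(A),c(B)\le C$.*

*(c) $y(B)\le2C$. If $f\in B$ and $u\in U_f$, then both $f$ and $\pi(f)$ are within distance $d(u,A)+2d(u,B)$ of $u$.*

*(d) $c(A)+\sigma(B)\le C$.*

*Proof.* (a) All pairs that use this facility improve by the same amount, and no other pair changes.

(b) The pair $(\mathrm{OPT},F)$ is a candidate for the shortlist.

(c) For $u\in U_f$ we have $d(f,\pi(f))\le d(u,A)+d(u,B)$. Summing over users gives $y(B)\le d(A)+d(B)\le2C$. The triangle inequality gives the second claim.

(d) In $B$, replace each $f$ with $\sigma_f>0$ by $\pi(f)$. The cost falls by at least $\sigma(B)$, so $\sigma(B)\le c(B)-c(\mathrm{OPT})$. Now use (b). ∎

The auction offers each member of one team roughly its predicted cost, plus a random share of the damage that its refusal would cause. If $a$ refuses, the facilities in $N(a)$ replace it. The nearest of them competes directly with $a$, which keeps both of their prices bounded. The others receive fixed offers.

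> **Auction 1: BackupPricing**, with parameters $\epsilon\in(0,1]$ and $\lambda\ge1$
>
> 1. Compute the shortlist, and let a fair coin decide which team is called $A$. Draw $\xi$ uniformly from $[0,\epsilon]$. Put $\bar o=\lambda\hat o$.
> 2. For $a\in A$, its *partner* $a'$ is the member of $N(a)$ nearest to $a$. The other members of $N(a)$ are its *helpers*. If $N(a)=\emptyset$, then $a'$ is a placeholder for which all quantities, including the bid, are $0$.
> 3. A helper $f$ has price $P_f=\min\{y_f,\ \bar o_f+\epsilon y_f\}$, and it is *willing* if $b_f\le P_f$. Put $q_f=P_f$ if it is willing, and $q_f=y_f$ otherwise.
> 4. For $a\in A$, put
> $$x_a=2\sum_{u\in U_a}d(u,B),\qquad H_a=x_a+\sum_{f\text{ helper of }a}q_f,\qquad r_a=(H_a+\bar o_{a'}-\bar o_a)^+,$$
> $$P_a(z)=\max\Big\{z-y_{a'},\ \min\big\{\bar o_a+\xi r_a+(z-\bar o_{a'})^+,\ z+H_a\big\}\Big\}.$$
> 5. If $b_a\le P_a(b_{a'})$, open $a$. Otherwise, open its partner and its willing helpers.
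> 6. Pay every winner its threshold in the whole auction.

**Theorem 4.2.** *BackupPricing is universally truthful, and its cost is at most $5C$ for all predictions and all outcomes of its coins. Its expected cost is at most*

*(a) $\big(1+\epsilon+\tfrac32\epsilon^2\big)C+\big(1+\tfrac1{2\epsilon}\big)D_\lambda$, if $\lambda^2\le1+\epsilon$;*

*(b) $(1+2\epsilon)\lambda\eta\,C$, if $\eta\le\lambda$.*

### 4.1 Truthfulness of BackupPricing

By Lemma 4.1(a), once the other bids are fixed, all winning bids of a facility produce the same shortlist. So it suffices to check monotonicity for a fixed shortlist. For the same reason, thresholds computed for that shortlist are upper bounds on the actual payments.

**Lemma 4.3.** *BackupPricing is universally truthful.*

*Proof.* Fix the coins and the shortlist. The offer to $a\in A$ does not depend on $b_a$. A partner $a'$ wins when $P_a(b_{a'})<b_a$, and $P_a$ is a nondecreasing, unbounded function. A winning helper who lowers its bid stays willing and leaves $q_f$ unchanged, so it still wins. The rule is therefore monotone with finite thresholds, and Lemma 2.1(a) applies. ∎

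### 4.2 Robustness analysis of BackupPricing

For $a\in A$, define
$$
\Delta_a=\begin{cases}P_a(o_{a'})-o_a&\text{if $a$ is open},\\ H_a+\sup\{z\ge 0:P_a(z)<o_a\}-o_a&\text{if $a$ is closed}.\end{cases}
$$

**Lemma 4.4.** *The cost of the auction is at most $c(A)+\sum_{a\in A}\Delta_a$.*

*Proof.* Consider a user $u\in U_a\cap U_f$, with $a\in A$ and $f\in B$. If $a$ is open, $u$ travels at most $d(u,A)$. If $f$ or $\pi(f)$ is open, $u$ travels at most $d(u,A)+2d(u,B)$, by Lemma 4.1(c).

In the remaining case, $f$ is an unwilling helper of the closed facility $\pi(f)$. The partner of $\pi(f)$ is open and is no further from $\pi(f)$ than $f$ is. Going on to this partner adds at most $d(f,\pi(f))$ to the previous bound. Over all of $U_f$, these additions total at most $y_f=q_f$.

Thus the connection cost exceeds $d(A)$ by at most $x_a$ for each closed $a$, plus $q_f$ for each of its unwilling helpers. Each of its willing helpers is paid at most $q_f$, and its partner is paid at most the supremum in $\Delta_a$. An open $a$ is paid at most $P_a(o_{a'})$. ∎

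**Lemma 4.5.** *The cost of the auction is always at most $5C$.*

*Proof.* If $a$ is open, then $P_a(o_{a'})\le o_{a'}+H_a\le o_a+\sigma_{a'}+y_{a'}+H_a$. If $a$ is closed, then $P_a(z)<o_a$ implies $z<o_a+y_{a'}$. Since $q_f\le y_f$, both cases give
$$\Delta_a\le\sigma_{a'}+x_a+y(N(a)).$$
By Lemmas 4.1 and 4.4, the cost is at most $c(A)+\sigma(B)+2d(B)+y(B)\le5C$. ∎

### 4.3 Performance as a function of the error

Let $e_\ell=(o_\ell-\bar o_\ell)^+$ and $g_\ell=(\bar o_\ell-o_\ell)^+$.

**Lemma 4.6.** *For either outcome of the fair coin, the expected cost over $\xi$ is at most*
$$C+g(A)+e(B)+\frac{e(A)}\epsilon+\frac\epsilon2\,r(A).$$

*Proof.* If $a$ is open, then $P_a(o_{a'})\le\max\{o_{a'}-y_{a'},\ \bar o_a+\xi r_a+e_{a'}\}$. Hence $\Delta_a\le\sigma_{a'}+g_a+e_{a'}+\xi r_a$.

If $a$ is closed, take any $z$ with $P_a(z)<o_a$. Either $H_a+z-o_a<0$, or
$$\xi r_a+(z-\bar o_{a'})^+<o_a-\bar o_a.$$
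The latter implies both $\xi r_a<e_a$ and $H_a+z-o_a\le r_a$. So $\Delta_a\le r_a\mathbf 1[\xi r_a<e_a]$.

Both bounds are nonnegative, so $\Delta_a$ is always at most their sum. Since $r_a$ does not depend on $\xi$, we have $\mathbb E[\xi r_a]=\epsilon r_a/2$ and $\mathbb E\big[r_a\mathbf 1[\xi r_a<e_a]\big]\le e_a/\epsilon$. Sum over $a$ and apply Lemmas 4.4 and 4.1(d). ∎

The term $-o(K)$ in the next bound is the reason that the two kinds of error do not add.

**Lemma 4.7.** $\;r(A)\le(2+2\epsilon)C-o(K)+e(A)+g(B)+e(B)/\epsilon$.

*Proof.* Every helper satisfies $q_f\le o_f+g_f+\epsilon y_f+e_f/\epsilon$. For a willing helper, this follows from the definition of $P_f$. An unwilling helper has $o_f>y_f$ or $e_f>\epsilon y_f$, and either suffices.

We also have $\bar o_{a'}\le o_{a'}+g_{a'}$ and $\bar o_a\ge o_a-e_a$. Writing $R_a=x_a+o(N(a))-o_a$, we get
$$r(A)\le\sum_{a\in A}R_a^++e(A)+g(B)+\epsilon y(B)+e(B)/\epsilon.$$

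In $A$, replace each $a$ with $R_a<0$ by $N(a)$. The resulting set contains $f$ or $\pi(f)$ for every $f\in B$. By Lemma 4.1(c), it costs at most $c(A)-\sum_a(-R_a)^+$. Therefore
$$
\begin{aligned}
\sum_aR_a^+&\le\sum_aR_a+c(A)-c(\mathrm{OPT})\\
&=2c(B)-o(K)+c(A)-c(\mathrm{OPT})\\
&\le2C-o(K),
\end{aligned}
$$
where the last step is Lemma 4.1(b). Finally, $y(B)\le2C$. ∎

*Proof of Theorem 4.2.* Truthfulness and robustness are Lemmas 4.3 and 4.5. Combine Lemmas 4.6 and 4.7, average over the fair coin, and use $\epsilon\le1$. The expected cost is at most
$$(1+\epsilon+\epsilon^2)C-\frac\epsilon2\,o(K)+\Big(\frac12+\frac\epsilon4\Big)g(K)+\Big(1+\frac1{2\epsilon}\Big)e(K).\tag{4}$$

For (a), put $h_\ell=(\hat o_\ell/\lambda-o_\ell)^+$. Then $\bar o_\ell\le\lambda^2(o_\ell+h_\ell)$, so $g_\ell\le\epsilon o_\ell+2h_\ell$. The two middle terms of (4) thus sum to at most $\frac{\epsilon^2}4o(K)+\frac32h(K)$. The claim follows from $o(K)\le2C$, $\frac32\le1+\frac1{2\epsilon}$, and $e(K)+h(K)\le D_\lambda$.

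For (b), we have $e(K)=0$ and $g(K)\le2(\lambda\eta-1)C$. The ratio is then at most $1+2\epsilon+(1+\epsilon/2)(\lambda\eta-1)\le(1+2\epsilon)\lambda\eta$. ∎

### 4.4 Putting the bounds together

*Proof of Theorem 1.1.* Take $t$ and $\omega$ as in Theorem 3.1. In both cases of the definition of $\Phi$,
$$\Phi=t+\frac\delta{2t}=2t\omega+(1-\omega)\gamma.$$
In particular, $\gamma\le t\le\Phi\le1/8$ and $\delta\le\Phi^2/2$. Both $7t/2$ and $3\gamma^{1/3}$ are at most $3\Phi^{1/3}$, so Theorem 3.1 gives $\rho^*\ge1+\Phi(1-3\Phi^{1/3})$. Theorem 4.2(a) with $\epsilon=t$ gives $\rho^*\le1+\Phi+\frac32t^2+\delta\le1+\Phi+2\Phi^2$. ∎

**Corollary 4.8.** *For $0<\epsilon\le1/8$, let $\Lambda^*(\epsilon)$ be the infimum of the $\Lambda\ge0$ for which some truthful auction has expected cost at most $(1+\epsilon)C+\Lambda\|o-\hat o\|_1$ on every input. Then*
$$\frac1{2\epsilon}-\frac72\ \le\ \Lambda^*(\epsilon)\ \le\ \frac1{2\epsilon}+\frac74 .$$

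*Proof.* Theorem 3.1 with $\lambda=1$ and $\delta=2\epsilon^2$ gives $\epsilon+2\Lambda\epsilon^2\ge2\epsilon-7\epsilon^2$. For the upper bound, run BackupPricing with $\lambda=1$ and the parameter $\epsilon_0>0$ that solves $\epsilon_0+\frac32\epsilon_0^2=\epsilon$. It satisfies $\frac1{2\epsilon_0}\le\frac1{2\epsilon}+\frac34$. ∎

## 5 A Deterministic Auction Without Parameters

BackupPricing must be tuned to the error. The next auction estimates the error of each team from its bids. It prefers the more accurate team and uses the other team's estimate as the safety margin.

Call $\ell$ and $\pi(\ell)$ *twins* if $\pi(\pi(\ell))=\ell$. All other members of $K$ are *single*.

> **Auction 2: SelfCalibrating**
>
> 1. Compute the shortlist. Put $w_\ell=\hat o_\ell+y_\ell+y(N(\ell))$ and $Z=w(K)$. Call $\ell$ *$\theta$-high* if $b_\ell>\hat o_\ell+\theta w_\ell$.
> 2. For each team $T$, let $\theta_T$ be the least $\theta\ge0$ for which the $\theta$-high members of $T$ have total $w$-weight at most $\theta Z$.
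> 3. The team with the smaller $\theta_T$ is *primary*, with ties going to $A$. Put $\theta=\max\{\theta_A,\theta_B\}$. A facility is *high* if it is $\theta$-high. It is *favored* if it is in the primary team and is not high.
> 4. Open a single facility $\ell$ if it is favored or if $\pi(\ell)$ is high.
> 5. For twins $a\in A$ and $f\in B$, let $m=y_a+y_f$, and let $z$ be $\hat o_a-\hat o_f$ clipped to $[-m,m]$. Open $a$ if
> $$b_a-2m\,\mathbf 1[a\text{ favored}]\ \le\ b_f-2m\,\mathbf 1[f\text{ favored}]+z,$$
> and open $f$ otherwise.
> 6. Pay every winner its threshold in the whole auction.

The minimum in Step 2 exists, because the weight of the $\theta$-high members is nonincreasing and right-continuous in $\theta$, and $\theta=1$ qualifies.

**Theorem 5.1.** *SelfCalibrating is truthful. For all $\lambda\ge1$ and $\delta\ge0$, its ratio on $(\lambda,\delta)$-accurate predictions is at most $\min\{15,\ 1+72\Phi\}$.*

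### 5.1 Truthfulness of SelfCalibrating

**Lemma 5.2.** *SelfCalibrating is truthful, and it pays each single winner $\ell$ at most $2y_\ell$.*

*Proof.* Fix the shortlist, and let $\ell$ lower its bid. The value $\theta_T$ of its own team cannot increase, and that of the other team is unchanged. This has three consequences:

- Every other high facility stays high.
- No member of the other team becomes favored.
- If $\ell$ was favored, its team stays primary and $\theta$ is unchanged, so $\ell$ stays favored.

Steps 4 and 5 are therefore monotone. A twin's threshold is at most the other twin's bid plus $3m$.

If $\ell$ is single, then $\pi(\pi(\ell))$ is another member of its team, within distance $2d(\ell,\pi(\ell))$. Deleting $\ell$ from the team raises the connection cost by at most $2y_\ell$. So this shortlist can be chosen only when $b_\ell\le2y_\ell$. All thresholds are thus finite, and Lemma 2.1(a) applies. ∎

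### 5.2 Performance analysis of SelfCalibrating

**Lemma 5.3.** *Let $E_\ell=|o_\ell-\hat o_\ell|$. The cost of SelfCalibrating is at most $\min\{15C,\ C+E(K)+7\theta Z\}$.*

*Proof.* The rule treats the teams symmetrically apart from ties, which do not affect the argument. So assume that $A$ is primary at the truthful bids, and hence $\theta=\theta_B$. We bound each contribution to the excess of the cost over $c(A)$.

**Case 1: $\ell\in K$ is single and $\pi(\ell)$ is high.** It is paid at most $2y_\ell$. We charge this to $\pi(\ell)$.

**Case 2: $a\in A$ is single and closed.** Then $a$ is high. Put $f=\pi(a)$ and $a_2=\pi(f)$. If $a_2$ has a twin, then $a_2$ or $\pi(a_2)$ is open. Otherwise both $a_2$ and $f$ are single. In that case, either $a_2$ is favored and open, or $a_2$ is high and $f$ is open.

Successive steps of $\pi$ do not get longer, so some open facility is within $3d(a,\pi(a))$ of $a$. Rerouting $U_a$ adds at most $3y_a$, which we charge to $a$.

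**Case 3: $a\in A$ is single and open, and $\pi(a)$ is not high.** If $a$ raises its bid, $\pi(a)$ is still not high. So $a$ wins only while it is favored, and then $\theta=\theta_B$ is unchanged. Hence $p_a-o_a\le E_a+\theta w_a$.

**Case 4: $a\in A$ and $f\in B$ are twins, and $a$ wins.** At any winning bid, either $a$ is favored and bids at most $\hat o_a+\theta w_a$, or it bids at most $o_f+z$. Since $z\le\max\{-m,\hat o_a-\hat o_f\}$,
$$p_a-o_a\le\sigma_f+E_a+E_f+\theta w_a .$$
Also $p_a\le o_f+3m$, which gives $p_a-o_a\le\sigma_f+3y_a+4y_f$.

**Case 5: $a\in A$ and $f\in B$ are twins, and $f$ wins.** If $f$ raises its bid, $A$ stays primary, and $a$ stays favored if it was favored. So $p_f\le o_a+m-2m\mathbf 1[a\text{ favored}]$. Including the rerouting of $U_a$, the contribution is at most
$$p_f+y_a-o_a\le2m\,\mathbf 1[a\text{ high}].$$
We charge this to $a$.

Each high facility $\ell$ is charged at most $3y_\ell+2y(N(\ell))\le3w_\ell$. The high members of each team have weight at most $\theta Z$, so all charges total at most $6\theta Z$. Cases 3 and 4 contribute at most $\sigma(B)+E(K)+\theta Z$. Lemma 4.1(d) now gives the bound $C+E(K)+7\theta Z$.

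For the bound $15C$, use $p_a\le2y_a$ in Case 3 and the last inequality of Case 4. The cost is then at most $c(A)+\sigma(B)+3y(A)+4y(B)\le15C$. ∎

*Proof of Theorem 5.1.* We have $\Phi\ge\gamma\ge2(\lambda-1)$ and $\Phi\ge\sqrt{2\delta}$. If $\lambda>2$ or $\delta>1$, the bound $15$ suffices. So assume $\lambda\le2$ and $\delta\le1$. Then
$$\hat o(K)\le\lambda\big(o(K)+D_\lambda\big)\le6C,\qquad Z=\hat o(K)+2y(K)\le14C,$$
$$E(K)\le(\lambda-1)\hat o(K)+D_\lambda\le\big(6(\lambda-1)+\delta\big)C.$$

If $Z>0$, put $\theta_0=\lambda-1+\sqrt{D_\lambda/Z}$. Since $w_\ell\ge\hat o_\ell$, every $\theta_0$-high facility satisfies $o_\ell-\lambda\hat o_\ell>w_\ell\sqrt{D_\lambda/Z}$. These facilities therefore have total weight at most $\sqrt{D_\lambda Z}\le\theta_0Z$, and so $\theta\le\theta_0$. It follows that
$$\theta Z\le\big(14(\lambda-1)+\sqrt{14\delta}\big)C,$$
which also holds when $Z=0$. By Lemma 5.3, the ratio is at most
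$$1+104(\lambda-1)+28\sqrt\delta\le1+72\Phi.$$
Truthfulness is Lemma 5.2. ∎

## 6 Conclusion and Open Problems

We determined, to first order, what small prediction errors cost a truthful buyer in metric facility location. A randomized auction attains the optimal rate while remaining $5$-robust. A deterministic auction attains it up to a constant factor without knowing the error.

Can the exact leading term $\Phi$ be attained deterministically, or without knowledge of $\lambda$ and $\delta$? Our hard instances use complete bipartite structure, so the constants may be smaller on trees or in the plane. Finally, Theorem 1.1 does not determine $\rho^*$ for large errors, where the question approaches that of the best frugality ratio without predictions.

## Appendix A: Rescaling Only the Predicted Optimum

The auctions PredictedLimits and ErrorTolerant of [3] open a set of minimum score and pay thresholds. The score of every set other than the predicted optimum is its reported cost. We show that any such auction has consistency at least $3$.

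Take the star used in [3] for the VCG lower bound. It has a central facility of cost $2$ and $k\ge2$ arms. Each arm has a user at distance $1$ from the center and a leaf facility one unit further out. Give each leaf cost $k^{-2}$, and add one distant facility $\ell^*$, also of cost $k^{-2}$. Let the predictions be exact. The unique optimum is the set of leaves, and $C=k+2$.

Fix a leaf. Every set that omits it has score at least $k+2$, since either the center is open or one user travels at least $3$. If the leaf bids at most $2-2/k$, the set of all leaves together with $\ell^*$ is not rescaled and has score at most $k+2-1/k$. So the leaf wins at every such bid.

Every leaf is therefore paid at least $2-2/k$, and the ratio is at least $(3k-2)/(k+2)$, which tends to $3$. Consequently, the guarantees for accurate predictions in Theorems 4.1 and 5.1 of [3] fail, for the auctions as written, whenever they promise a ratio below $3$. The example does not affect that paper's result on VCG.
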